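# Consistent Query Answering for Foreign-to-Primary Key Joins with Self-Joins and Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Boolean query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in every repair of a database that may violate its primary keys. Koutris and Wijsen placed this problem in logspace for self-join-free queries whose joins match foreign keys with primary keys. They asked what happens in the presence of self-joins and unions.

We answer this question for single-attribute keys, when every relation may be inconsistent and every join variable links one non-key position to the key of another atom. Self-joins, cycles and non-key constants are allowed. For every union $q$ of such queries, $\mathsf{CERTAINTY}(q)$ is in FO, L-complete, NL-complete, P-complete or coNP-complete, and the case can be computed from $q$. The L-complete problems are expressible in symmetric stratified Datalog, and the NL-complete ones in linear stratified Datalog. The classification also covers joins between non-key positions, unless the two joined atoms reach each other through foreign keys.

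## 1 Motivation

A database that violates its primary keys has several *repairs*, each of which keeps one tuple per key value. The problem $\mathsf{CERTAINTY}(q)$ asks whether a fixed Boolean query $q$ is true in all of them. For self-join-free conjunctive queries, Koutris and Wijsen [13] showed that the problem is either coNP-complete or expressible in symmetric stratified Datalog with a minimum operator, and hence in L. They also showed that foreign-to-primary key joins always fall on the logspace side. Their rewritings use only linear recursion, the form of recursion that SQL offers. They left open the extension to self-joins and unions.

Both features are common. A self-join arises when a query follows a foreign key back into the same table, and a union arises from a disjunctive selection. With them, foreign-to-primary key joins can be harder than logspace [10]. We determine which of these queries can be answered without recursion, which need undirected or directed reachability, which are P-complete, and which are intractable.

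Throughout, each primary key consists of the first attribute, and each relation may be inconsistent.

**Definition 1.** A *graph query* is a Boolean conjunctive query in which every key position holds a variable, no two atoms have the same key variable, and no variable occurs twice in an atom. Relation names may repeat, and non-key positions may hold constants.

An atom *references* the variables in its non-key positions. The *reference graph* has an edge from atom $F$ to atom $G$ if $F$ references the key of $G$. A graph query is

- an *FK query* if each variable is referenced at most once;
- *pure* if no variable is referenced by two atoms in the same strong component of the reference graph.

Every FK query is pure, and so is every graph query with an acyclic reference graph.

**Theorem 1.** *For every finite union $q$ of pure graph queries, one of the following holds, and one can compute from $q$ which.*

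1. *$\mathsf{CERTAINTY}(q)$ is in FO.*
2. *It is L-complete and expressible in symmetric stratified Datalog.*
3. *It is NL-complete and expressible in linear stratified Datalog.*
4. *It is P-complete.*
5. *It is coNP-complete.*

*If all reference graphs are acyclic, then one of the cases 1, 3, 4, 5 holds.*

Thus, within this class, symmetric stratified Datalog expresses every logspace case unless L = NL. Linear recursion expresses every NL case unless NL = P. All five cases occur among FK queries.

| Query | Complexity |
|---|---|
| $R(\underline x,y),R(\underline y,z)$ | FO |
| $R(\underline x,y),R(\underline y,z),R(\underline z,x)$ | L-complete |
| $R(\underline x,y),R(\underline y,z),X(\underline z,w)$ | NL-complete |
| the path with relation names $R,X,R,Y,R,Y$ [10] | P-complete |
| $\{R(\underline x,y),S(\underline y,x)\}\lor\{R(\underline x,y),T(\underline y,x)\}$ | coNP-complete |

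There is a concrete obstacle to dropping purity. For the impure graph query $\{R(\underline x,y,z),R(\underline z,x,y)\}$, the problem has the complexity of bipartite matching [5], which is not known to be in NL or to be P-hard. The theorem also does not cover composite keys, key-to-key joins, or relations declared to be consistent, all of which the self-join-free results of [13] allow.

**Organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 states the classification criteria and outlines the proof. Section 5 normalizes the query. Section 6 introduces *values*, and Section 7 uses them to identify the coNP-complete cases. Section 8 gives an algorithm for the other cases, and Section 9 determines their exact complexity. The lemmas are proved in the appendix.

## 2 Related Work

Consistent query answering originates with Arenas, Bertossi and Chomicki [2]. Its classification for primary keys began with Fuxman and Miller [7] and was completed for self-join-free queries in [12, 13]. Our reference graph corresponds to the M-graph of [13]. Lemma 8 adapts the long-cycle lemma of that paper to graphs that need not be $k$-partite.

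The closest work on self-joins is by Koutris, Ouyang and Wijsen. They classified path queries as FO, NL-complete, P-complete or coNP-complete [10]. They then classified rooted tree queries as FO, coNP-complete, or NL-hard and in least fixpoint logic, and extended this to Berge-acyclic graph queries [11]. Graph queries and the reduction behind Lemma 1 come from that work. Theorem 1 splits its middle class into NL-complete and P-complete problems, and adds cycles and unions. Unlike [11], we do not claim a polynomial-time classification procedure.

Afrati, Kolaitis and Vasilakopoulos [1] treated queries over one binary relation. Figueira et al. [5] gave a general fixpoint algorithm, and Padmanabha, Segoufin and Sirangelo [16] proved a dichotomy for two-atom queries. For unrestricted unions, Fontaine [6] showed that a dichotomy would imply the dichotomy for conservative constraint satisfaction; see also [15]. Hannula [9] studies combined complexity, whereas our queries are fixed.

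Two further ideas have precedents outside this area. Our values are an ordered version of the Myhill–Nerode classes of tree automata, and a total order on such classes is known to govern positional strategies in safety games [3]. Separating NL from P by the branching of derivations is familiar from ontology-mediated querying [14].

## 3 Preliminaries

**Databases.** A database is a finite set of facts. A *block* is a maximal set of facts with the same relation name and key. A database is *consistent* if its blocks are singletons. A *repair* selects one fact from every block.

**Queries.** A *match* of a conjunctive query is a homomorphism into a database that fixes the query's constants. A union is *minimal* if no disjunct maps homomorphically into another disjunct or into a proper subset of itself. An equivalent minimal union is obtained by deleting disjuncts and atoms, which preserves the properties of Definition 1.

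**Attacks.** In a self-join-free query, let $F^+$ be the set of variables determined by the key of $F$ through the key dependencies of the other atoms. The atom $F$ *attacks* $G\ne F$ if some sequence of atoms leads from $F$ to $G$ with consecutive atoms sharing a variable outside $F^+$. The attack is *strong* if the key dependencies of the whole query do not let the key of $F$ determine that of $G$.

**Theorem 2** ([12]). *For a self-join-free Boolean conjunctive query, a cycle of attacks makes $\mathsf{CERTAINTY}$ L-hard. A cycle containing a strong attack makes it coNP-hard.*

L-hardness refers to first-order reductions, and other hardness statements to logspace reductions. Membership in coNP always holds.

**Datalog.** A stratified program is *linear* if each rule body has at most one atom from the stratum of its head. It is *symmetric* if, in addition, exchanging that atom with the head always gives a rule of the program. Both languages contain FO and are closed under first-order operations and substitution with parameters. Linear programs express directed reachability and run in NL. Symmetric programs express undirected reachability and run in L [4, 17].

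## 4 The Main Theorem and a Guide to Its Proof

Section 5 reduces Theorem 1 to *normal* unions, whose disjuncts are connected FK queries. The remaining notions in the next statement are defined in Sections 7 and 9.

**Theorem 3** (Main Theorem). *Let $q$ be a normal union. If $q$ is not tame, then $\mathsf{CERTAINTY}(q)$ is coNP-complete. If $q$ is tame, then its state graph determines the complexity as follows.*

1. *If the state graph is acyclic and no disjunct is cyclic, the problem is in FO.*
2. *If the state graph is acyclic and some disjunct is cyclic, the problem is L-complete and in symmetric stratified Datalog.*
3. *If the state graph has a cycle and is linear, the problem is NL-complete and in linear stratified Datalog.*
4. *If the state graph is not linear, the problem is P-complete.*

*All these conditions are decidable.*

We illustrate the proof with
$$q_0=\{R(\underline x,y),R(\underline y,z),X(\underline z,w)\}\ \lor\ \{R(\underline x,y),R(\underline y,x)\}.$$
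Our aim is to find a repair that falsifies the query. Selecting $R(\underline a,b)$ is a poor choice if $b$ is the key of an $X$-fact, because no selected $R$-fact may then reference $a$. We give this choice the value $0$, and a choice that restricts nothing the value $\top$. In general there are finitely many values. If two values for the same relation name are incomparable, the problem is coNP-hard.

Otherwise we begin with an optimistic value for each block and lower it when necessary. Consider the database
$$\{R(\underline 1,2),\ R(\underline 2,1),\ R(\underline 2,3),\ X(\underline 3,4)\}.$$
Both $R$-blocks appear to have value $\top$, but only by referencing each other, which the second disjunct forbids. We call such a set of blocks a *trap*. For a tame query, every block of a trap must be lowered, so no search is needed. Here both fall to $0$. The fact $R(\underline 1,2)$ is then unusable, and $q_0$ is certain.

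Finally, we express this lowering process as a system of monotone equations. Every function in the system can itself be implemented by a database. The same functions therefore give both the algorithms and the matching lower bounds.

## 5 Normal Unions

**Lemma 1.** *Let $q$ be a minimal union of pure graph queries. If some disjunct is not an FK query, then $\mathsf{CERTAINTY}(q)$ is coNP-hard. If some disjunct has a cycle in its reference graph, then it is L-hard. Both statements hold on databases whose keys avoid any fixed finite set of constants.*

In an FK query, every atom has at most one predecessor. A connected FK query is therefore either a *tree*, with a root atom, or *cyclic*: a directed cycle of at least two atoms with trees hanging from it.

**Definition 2.** A *normal union* is a minimal union of connected FK queries, none of which is a single atom without constants. It comes with a finite set $K$ that contains its constants. Its input databases are required to have no key in $K$.

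**Lemma 2.** *From a union $q$ of FK queries one can compute normal unions $q_1,\dots,q_n$ with the following properties.*

1. *Each $\mathsf{CERTAINTY}(q_i)$ has a first-order reduction to $\mathsf{CERTAINTY}(q)$.*
2. *$\mathsf{CERTAINTY}(q)$ is first-order definable from the problems $\mathsf{CERTAINTY}(q_i)$, applied to databases that are first-order definable with parameters.*
3. *If $q$ has only acyclic reference graphs, then so has each $q_i$.*

From here on, $q$ is normal, and $k\ge2$ bounds the number of atoms in a disjunct.

## 6 Values

A consistent database is *safe* if it falsifies $q$. It is *tree-safe* if it falsifies all tree disjuncts. Both properties pass to any consistent database that maps into it by a homomorphism fixing $K$.

Constants outside $K$ are *identifiers*. A *slot* $(a,R)$ consists of an identifier and a relation name. It holds the $R$-facts with key $a$ and may be empty. If a non-key position $i$ of a fact holds an identifier $b$, then for each relation name $S$ the fact has a *pointer* $(i,S)$ with *target* $(b,S)$. The *shape* of a fact records its relation name and which positions hold which constants of $K$.

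An *$R$-tree* is either empty or consists of a root $R$-fact on distinct identifiers, with an $S$-tree grafted at the target of each pointer $(i,S)$. To *graft* a tree at a slot is to insert a copy whose root lies in that slot and whose other identifiers are new.

**Definition 3.** A *test* is a consistent database with a distinguished empty slot, its *hole*. It *accepts* a tree if grafting the tree at the hole gives a safe database. It is *simple* if the identifier of the hole occurs exactly once, at a non-key position.

For $R$-trees, write $T\preceq T'$ if every test that accepts $T$ also accepts $T'$. An *$R$-value* is an equivalence class of this preorder.

The unsafe trees, if any, form the least value $\bot$. The empty tree has the greatest value $\top$. For a shape $\sigma$, let $\sigma(\vec\beta)$ be the value of a tree with root shape $\sigma$ and subtrees of values $\vec\beta$, one per pointer. This map is well defined and monotone, since everything surrounding one subtree is itself a test.

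**Lemma 3.** *There are finitely many values. Their order and the maps $\sigma$ are computable. If $\alpha,\beta\ne\bot$ and $\alpha\not\preceq\beta$, then some simple test accepts $\alpha$ and rejects $\beta$.*

If $x$ assigns values to slots and $f$ is a fact of shape $\sigma$, we write $f(x)$ for $\sigma$ applied to the $x$-values of the targets of $f$. A *valuation* of a consistent database assigns values other than $\bot$ to its slots so that empty slots get $\top$, and $x(s)=f(x)$ whenever $f$ lies in $s$.

Cyclic disjuncts need one more notion. A *walk* is a sequence of steps $(f_i,j_i)$ in which the pointer $j_i$ of the fact $f_i$ targets the slot of $f_{i+1}$.

**Definition 4.** The *ring* of a closed walk $(f_1,j_1)\cdots(f_m,j_m)$ is built as follows. Take facts of the same shapes on new identifiers, and make each pointer $j_i$ target the next fact, cyclically. The targets of the remaining pointers are the *side slots*. Graft trees of prescribed *side values* at them. The ring *at $x$* takes these values from the targets of the corresponding pointers in the original walk.

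A ring is *critical* if it is tree-safe but not safe. Its *return map* $\varphi$ sends $\alpha$ to the value obtained by supplying $\alpha$ at $j_m$ and evaluating the shapes of $f_m,\dots,f_1$ in turn, with the given side values.

Safety of a ring depends only on its shapes, pointers and side values, and it is preserved when side values increase. A *power* of a ring repeats these data several times around a longer cycle. It maps homomorphically to the original ring.

**Lemma 4.** *Let $\mathbf r$ be a consistent database.*

1. *$\mathbf r$ is tree-safe if and only if it has a valuation. The valuation is then unique, and we denote it by $\mathrm{val}_{\mathbf r}$.*
2. *A tree-safe $\mathbf r$ is safe if and only if all its closed walks have safe rings at $\mathrm{val}_{\mathbf r}$.*
3. *Suppose $\mathbf r=\mathbf r_1\uplus\mathbf r_2$, where $\mathbf r_2$ is safe and has no pointer to a slot occupied by $\mathbf r_1$. Replace $\mathbf r_2$ by trees of the same values at those of its slots that $\mathbf r_1$ points to. This changes neither safety nor the values in $\mathbf r_1$.*
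4. *A critical ring has length at most $k$, and has a critical power of length at least two. It remains critical if the side slots on the keys of its cycle are emptied.*

## 7 Tame Unions

A *fork* is a tree-safe database of the following form. It has two cycles of facts, each of length between $2$ and $k$ and each with an unsafe ring. They share exactly one fact $f$ and leave it through different pointers. Trees are grafted at all other targets of their facts. The key of $f$ is referenced only by the last fact of each cycle, and every other identifier is referenced at most once.

**Definition 5.** A normal union is *tame* if

- **(T1)** for each $R$, the $R$-values are totally ordered;
- **(T2)** there is no fork; and
- **(T3)** the return map of every critical ring satisfies $\varphi(\alpha)\preceq\alpha$ for all $\alpha$.

**Lemma 5.** *If $q$ is not tame, then $\mathsf{CERTAINTY}(q)$ is coNP-hard.*

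From now on $q$ is tame. For each relation name, $0$ denotes the least value other than $\bot$. Some nonempty tree has value $0$: by normality a single fact on distinct identifiers is safe, and the empty tree has the greatest value.

## 8 Traps

Fix an input database $\mathbf{db}$.

**Definition 6.** An *estimate* $x$ assigns a value $\succeq0$ to each slot, so that empty slots get $\top$, and $f(x)\preceq x(s)$ for every fact $f$ in a slot $s$. The fact is *admissible* if $f(x)=x(s)$.

A closed walk of admissible facts is *bad* if its ring at $x$ is unsafe. An admissible fact is *bound* if it lies on a bad closed walk, and *free* otherwise.

The estimate induces a valuation of the ring of any closed walk of admissible facts. Hence bad walks have critical rings, and have length at most $k$.

**Lemma 6.** *All bad walks leave a bound fact $f$ through the same pointer, called its* successor pointer*. Strictly lowering the argument of $f(x)$ at that pointer strictly lowers the result.*

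Let $G_x$ be the directed multigraph on the nonempty slots with one edge per bound fact, from its slot to the target of its successor pointer. Every edge lies on a cycle of length at most $k$, so connected components are strongly connected.

**Definition 7.** A *trap* is a component of $G_x$ that has at least one edge, contains no free fact, and has only bad simple cycles.

**Lemma 7.** *Let $U$ be a set of slots, each holding an admissible fact. If no trap is a subset of $U$, then one can select an admissible fact in each slot of $U$ without selecting a bad closed walk.*

**Lemma 8.** *Given predicates for $x$, the traps are definable in symmetric stratified Datalog.*

The *lowering procedure* starts with $x=\top$ everywhere and repeats the following steps as long as either applies.

- **(L1)** If a nonempty slot $s$ has $x(s)\succ0$ and no admissible fact, lower $x(s)$ to the preceding value.
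- **(L2)** If all slots of some trap have values $\succ0$, lower each of them to the preceding value.

Let $x^*$ be the result.

**Lemma 9.** *The procedure maintains an estimate and runs in polynomial time. The database has a safe repair if and only if, at $x^*$, every nonempty slot has an admissible fact and there is no trap.*

## 9 Gates and the State Graph

By Lemmas 8 and 9, only undirected reachability is needed once $x^*$ is known. It remains to determine the complexity of $x^*$.

### 9.1 Gates

We use two kinds of *gadgets*.

- A *fact gadget* is one fact on distinct identifiers, called its *head*. Its *inputs* are the targets of its pointers.
- A *lasso gadget* consists of the cycle of a ring of length at most $k$, together with a head. The head is a copy of the first cycle fact with a new key and unchanged non-key entries. The inputs are the side slots.

Each of these facts receives an alternative in its block, called its *escape*. This is the root of a private tree of value $0$.

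The *gate* of a gadget is the following function on values $\succeq0$. Graft trees of values $\vec\beta$ at the inputs, and let $g(\vec\beta)$ be the greatest value of the head slot in a safe repair. Such a repair exists, since one can select all escapes. A fact gadget computes $\max(0,\sigma(\vec\beta))$. We also regard each value $\succeq 0$ as a nullary gate.

Gates are monotone. Indeed, a safe repair stays safe when its inputs improve, and its head value can be computed by unrolling the cycle $k$ times and applying the monotone maps $\sigma$.

A *system* has finitely many variables $u$, each with one or more *productions* $u\leftarrow g(u_1,\dots,u_n)$, where $g$ is a gate. Its *solution* is the greatest assignment $X$ in which each $X(u)$ is the maximum of the values of its productions.

We associate a system with $\mathbf{db}$. Its variables are pairs $(h,s)$. Here $s$ is a slot, and the *history* $h$ is a walk of at most $k$ steps that leads to $s$ and whose facts lie in distinct slots. The empty history $\varepsilon$ is allowed. There are three cases.

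1. If $s$ is empty, the only production is the constant $\top$.
2. If $s$ is nonempty and holds no fact of $h$, each fact $f$ in $s$ gives a production using its fact gate. The argument for a pointer $j$ with target $t$ is $(h',t)$, where $h'$ is $h\,(f,j)$ truncated to its last $k$ steps.
3. Otherwise a suffix $(f_1,j_1)\cdots(f_m,j_m)$ of $h$ is a closed walk from $s$. We call $(h,s)$ a *lasso variable*. Its only production uses the lasso gate of that walk. The argument for a side pointer $j$ of $f_i$ with target $t$ is
$$\big((f_1,j_1)\cdots(f_{i-1},j_{i-1})(f_i,j),\ t\big).$$

Variables are tuples of bounded length with finitely many possible tags, and the system is first-order definable from $\mathbf{db}$.

**Lemma 10.** *The solution of this system satisfies $X(\varepsilon,s)=x^*(s)$ for every slot $s$.*

### 9.2 The State Graph

A gate may produce more than is required of it, and this surplus may compensate for a weak input elsewhere. We therefore record both the value produced and the value required.

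**Definition 8.** A *state* is a pair $(\gamma,\theta)$ of values for the same relation name, with $0\prec\theta\preceq\gamma$.

A *rule* consists of a gate $g$, an argument tuple $\vec\gamma$, and a state $(g(\vec\gamma),\theta)$, its *conclusion*. For each argument $j$, let $\theta_j$ be the least value that can replace $\gamma_j$ while keeping the result $\succeq\theta$. If $\theta_j\succ0$, then $j$ is a *premise*, with state $(\gamma_j,\theta_j)$.

The *state graph* has an edge from the conclusion of each rule to the state of each of its premises. It is *linear* if no rule has two premises whose states lie in the strong component of its conclusion.

**Lemma 11.** *If the state graph is acyclic, then $x^*$ is first-order definable. If it is linear, then $x^*$ is definable in linear stratified Datalog.*

**Lemma 12.** *If the state graph has a cycle, then $\mathsf{CERTAINTY}(q)$ is NL-hard. If it is not linear, then the problem is P-hard.*

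*Proof of Theorem 3.* Lemma 5 handles unions that are not tame. For tame unions, Lemma 9 gives membership in P. Lemmas 8, 9 and 11 give the two Datalog upper bounds. Without cyclic disjuncts there are no critical rings and no traps, so an acyclic state graph gives a first-order rewriting. The remaining lower bounds are Lemmas 1 and 12.

For decidability, compute a representative tree for each value by Lemma 3. With these representatives there are only finitely many candidate forks, rings of length at most $k$, and gadgets. All of them can be evaluated. ∎

*Proof of Theorem 1.* Minimize the union. By Lemma 1, either the problem is coNP-complete or all disjuncts are FK queries. In the latter case, classify the normal unions of Lemma 2 by Theorem 3, and take the highest case that occurs, or FO if there are none. Lemma 2 transfers both its lower bound and its upper bound. Its last item gives the statement about acyclic reference graphs. ∎

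## 10 Conclusion

For unions of pure graph queries, consistent query answering falls into five effectively recognizable cases. In particular, every rooted tree query is in FO, NL-complete, P-complete or coNP-complete. The logspace and NL cases have rewritings that use only symmetric and linear recursion, respectively.

It remains to extend this classification to impure queries, key-to-key joins and composite keys. Any such extension must accommodate bipartite matching. The complexity of deciding which of the five cases applies is also left open.

## A Proofs of Section 5

*Proof of Lemma 1.* Let $p$ be a disjunct, and obtain $p'$ by giving every atom its own relation name. We reduce $\mathsf{CERTAINTY}(p')$ to $\mathsf{CERTAINTY}(q)$.

First delete each block containing a fact that disagrees with the constants of its atom. This preserves the answer, because such a fact occurs in no match. Then restore the original relation names, and replace each entry $c$ at the position of a variable $v$ by a new constant $\langle v,c\rangle$. Distinct atoms have distinct key variables, so blocks and repairs correspond bijectively.

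A match of $p'$ gives a match of $p$. Conversely, let $h$ match some disjunct in a translated repair. Composing $h$ with $\langle v,c\rangle\mapsto v$ gives a homomorphism into $p$. By minimality, the disjunct is $p$ and the homomorphism is an automorphism. After precomposing with its inverse, each $h(v)$ has the form $\langle v,c\rangle$, which gives a match of $p'$.

In $p'$, the set $F^+$ consists of the key of $F$ alone. Two atoms that reference a common variable therefore attack each other. By purity, one of them does not reach the other, so one attack is strong. Two atoms on a simple cycle of the reference graph also attack each other, along that cycle. Now apply Theorem 2. ∎

*Proof of Lemma 2.* Let $K$ be the constants of $q$, and let $k$ bound the size of its disjuncts. The *seed* of a consistent database $\mathbf r$ consists of the facts on reference paths of at most $k$ facts that begin with a key in $K$. There are finitely many seeds up to isomorphisms fixing $K$. Let $\mathbf r^-$ be $\mathbf r$ without the facts whose key is in $K$.

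Fix a seed $N$ and a connected component $p$ of a disjunct. A *variant* of $p$ is obtained by applying the following operation zero or more times. Choose a referenced key variable $y$ off the cycle and a constant $c\in K$ such that the subtree at $y$ has a match in $N$ with $y\mapsto c$. Delete that subtree and replace $y$ by $c$.

If $\mathbf r$ has seed $N$, then $\mathbf r$ satisfies $p$ exactly when $N$ satisfies $p$ or $\mathbf r^-$ satisfies a variant. Indeed, a match that sends the root key or a cycle key into $K$ lies within $N$. Any other match can be cut at the topmost key variables sent into $K$. Conversely, a match of a variant extends through $N$.

Replace each component by *true* if it holds in $N$, and by the union of its variants otherwise. Write the result as a conjunction $\bigwedge_i q_{N,i}$ of unions of connected FK queries, none of which implies another. Then, for $\mathbf r$ with seed $N$,
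$$\mathbf r\models q\iff \mathbf r^-\models q_{N,i}\ \text{ for all } i.$$

For item 2, quantify universally over the seeds $N$ of repairs of the input. This is first-order, because seeds have bounded size. Restrict the blocks that meet $N$ to their facts in $N$, delete the facts with keys in $K$, and ask whether every $q_{N,i}$ is certain.

For item 1, fix $N$ and $i$. For each $j\ne i$, the canonical database $D_j$ of some disjunct of $q_{N,j}$ falsifies $q_{N,i}$. It is consistent and has no key in $K$. Given an input for $q_{N,i}$, add $N$ and all $D_j$, disjointly apart from $K$. Every repair now has seed $N$ and satisfies the conjuncts with $j\ne i$. Once facts with keys in $K$ are removed, a match of a connected FK query lies within one part. Neither $N^-$ nor any $D_j$ satisfies $q_{N,i}$, so the reduction is correct.

Finally, minimize each $q_{N,i}$. If a disjunct is a single $R$-atom without constants, every input containing an $R$-fact is a yes-instance. Test this separately, and remove $R$ and all disjuncts mentioning it. No step creates a cycle, which proves item 3. ∎

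## B Proofs of Section 6

For an atom $F$ off the cycle of a disjunct $p$, let $p_F$ consist of $F$ and its descendants. The *type* of a slot in a consistent database is the set of queries $p_F$ that have a match sending $F$ into that slot. The type of a tree is that of its root slot.

*Proof of Lemma 3.* Graft a safe tree into a test. No pointer leads from the tree back into the test. Hence the root or cycle of any match lies in the test, and the match uses the tree only through subqueries $p_F$ matched at its root. Safe trees of the same type therefore have the same value. Truncating a safe tree to $k$ levels preserves its type and safety, so there are finitely many values.

Suppose a test accepts $T$ and rejects a safe tree $T'$. Take a match of a disjunct $p$ that witnesses the rejection. Remove from $p$ the maximal subqueries $p_F$ mapped into $T'$, and regard the rest as a database. Grafting $T$ at all the vacated slots gives a safe database, because it maps into the test filled with $T$. Grafting $T'$ at all of them gives an unsafe one.

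Change the grafts from $T$ to $T'$ one at a time. The step at which safety is lost gives a simple test accepting $T$ and rejecting $T'$. For given $T,T'$ there are finitely many tests of this form. The order is thus decidable, and the maps $\sigma$ are computable. ∎

*Proof of Lemma 4.* (1) Suppose $\mathbf r$ is tree-safe. Unfolding it from a slot to any finite depth gives a tree that maps into $\mathbf r$. This tree is safe, since cyclic disjuncts have no match in a tree. The unfoldings of depths $k$ and $k+1$ have the same type, and hence the same value. These values form a valuation.

Conversely, let $x$ be a valuation. Unfold $k$ levels from a slot $s$, and graft trees of the corresponding $x$-values at the frontier. The result has value $x(s)\ne\bot$, so it is safe, and it has the type of $s$. Thus no tree disjunct has a match rooted at $s$, and $x(s)$ is the value of the depth-$k$ unfolding.

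(2) Use the depth-$k$ unfoldings as side trees. Every ring then maps into $\mathbf r$. Conversely, a match of a cyclic disjunct lifts to the ring of the closed walk traced by its cycle.

(3) Valuations before and after the replacement correspond to each other on $\mathbf r_1$. Each closed walk of $\mathbf r$ lies wholly in $\mathbf r_1$ or wholly in $\mathbf r_2$. Apply (1) and (2).

(4) In a critical ring, a match winds the cycle of a disjunct around the ring a whole number of times. This bounds the length of the ring. The match lifts to the corresponding power, whose length is at least two. Each cycle atom uses its cycle position only to reach the next cycle atom, so the match uses no side slot on a cycle key. ∎

## C Proofs of Section 7

We prove Lemma 5 by showing that the existence of a safe repair is NP-hard.

**Switches.** A *switch* consists of a database $D$, slots $s_1,s_2$, and simple tests $t_1,t_2$. The slots may coincide, and their identifiers are keys in no other slots. For each $i$, some safe repair of $D$ must give $s_i$ a value accepted by $t_i$. No safe repair may do so for both.

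Given a switch, we reduce from satisfiability of formulas in which each clause is all positive or all negative, which is NP-complete [8]. Take one copy of $D$ per variable. For each positive clause, take a copy of $t_1$. Replace its fact that references the hole by key-equal alternatives, one per variable in the clause, referencing the identifier of $s_1$ in that variable's copy. Treat negative clauses in the same way with $t_2$ and $s_2$.

By Lemma 4(3), a repair is safe exactly when each copy of $D$ is repaired safely and each clause selects a slot whose value its test accepts. Such a repair exists exactly when the formula is satisfiable.

**Failure of (T1).** Take two trees with incomparable values. They are safe and nonempty. Put their roots in one slot $s_1=s_2$, keeping the trees otherwise disjoint. Lemma 3 supplies simple tests, each accepting one tree and rejecting the other. This is a switch.

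**Failure of (T3).** Assume (T1), and take a critical ring with $\varphi(\alpha)\succ\alpha$. Then $\alpha\notin\{\bot,\top\}$. By Lemma 4(4), we may assume that the ring has length at least two and that the side slots on its cycle keys are empty. Taking a power and emptying those slots both preserve the inequality, by monotonicity.

Replace the key of the first fact by two keys $a_1,a_2$, with slots $s_1,s_2$. Each of these slots holds a copy of the first fact and the root of a private tree of value $\alpha$. Replace the last fact by two alternatives, referencing $a_1$ and $a_2$. For both tests, use a simple test that accepts $\varphi(\alpha)$ and rejects $\alpha$.

If both $s_1$ and $s_2$ have accepted values, both select the ring fact. The repair then contains the ring and is unsafe. On the other hand, let $s_1$ select its tree, let the last fact reference $a_1$, and let $s_2$ select the ring fact. This repair is safe and gives $s_2$ the value $\varphi(\alpha)$. The symmetric choice works for $s_1$, so we have a switch.

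**Failure of (T2).** We use formulas with two properties. Each variable $v$ occurs negatively in exactly one clause $c_0(v)$ and positively in clauses $c_1(v),c_2(v)$, which may coincide. The incidence graph of variables and clauses has girth greater than $k$.

Satisfiability remains NP-hard for such formulas. Replace a variable with $t$ occurrences by $(k+1)t$ copies linked in a cycle of implications. Place the occurrences on copies spaced $k+1$ apart, and negate each copy that would otherwise occur negatively twice.

Take a fork with shared fact $f$, key $a$, and last facts $g_1,g_2$. Let $Z$ consist of the trees at the other slots of $a$, and let $B$ be the fork without $f$ and $Z$. Construct a database as follows.

- For each clause $c$, take a copy of $Z$ with $a$ renamed to $c$.
- For each variable $v$, take a copy $B_v$ of $B$. Replace each $g_i$ by two alternatives, referencing $c_0(v)$ and $c_i(v)$ in place of $a$.
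- For each occurrence of $v$ in $c$, add a copy of $f$ with key $c$ that points into $B_v$.

Every repair inherits the valuation of the fork and is thus tree-safe.

Consider a safe repair in which $c_0(v)$ selects $v$. To avoid the two unsafe cycles, each $g_i$ must select $c_i(v)$, and $c_i(v)$ cannot select $v$. Setting $v$ false exactly when $c_0(v)$ selects it therefore satisfies the formula.

Conversely, given a satisfying assignment, let each clause select a true literal. Let each $g_i$ select a clause in which the literal of $v$ is false. A closed walk then enters each clause through a false literal and leaves through a true one. Its projection to the incidence graph never backtracks, so it has length greater than $k$. By Lemma 4, the repair is safe. ∎

## D Proofs of Section 8

*Proof of Lemma 6.* Suppose two bad walks leave $f$ through different pointers. Start both at these steps, and pass to critical powers of length at least two. Copy the walks as two cycles sharing only $f$. If the two pointers have the same position, the second facts get the same key, but different relation names. Graft trees of the corresponding $x$-values at all remaining targets. The estimate induces a valuation of this database, and both cycles have unsafe rings. It is a fork, contradicting (T2).

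Now let $f$ lie in $s$, and let its successor pointer target $s'$. Suppose that supplying some $\alpha\prec x(s')$ at this pointer still gives $x(s)$. Rotate a bad walk through $f$ so that $f$ comes last. All its facts are admissible, so its return map sends $\alpha$ to $x(s')\succ\alpha$. This contradicts (T3). ∎

*Proof of Lemma 7.* Consider a component of $G_x$. If it has a slot outside $U$, designate that slot. Otherwise, if it has a free fact, select the fact and designate its slot. In the remaining case, the component lies in $U$, has an edge and is not a trap. Select and designate a simple cycle in it that is not bad.

Every other slot of $U$ in the component selects the first edge of a shortest path to the designated slot or cycle. A bad closed walk among selected facts must follow successor pointers, so it is a power of a designated cycle. But powers of a safe ring are safe. ∎

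*Proof of Lemma 8.* Bad walks have bounded length, and badness depends only on shapes, pointers and side values. Thus $G_x$, its free facts, and its simple cycles of length at most $k$ that are not bad are first-order definable. Components are given by undirected reachability. It remains to detect simple cycles longer than $k$ in a component.

Put $m=2k^2+k$. We claim that such a cycle exists exactly when one of the following holds.

1. There is a simple cycle whose length lies in $(k,m]$.
2. There is a simple directed path $v_0\cdots v_m$ with the following property, where $S=\{v_{k^2},\dots,v_{k^2+k}\}$. Ignoring directions, $v_m$ is connected to $v_0$ by edges that lie on directed cycles of length at most $k$ avoiding $S$.

Both conditions are expressible in symmetric stratified Datalog.

In case 2, each connecting edge can be traversed in either direction by a directed walk avoiding $S$. Hence there is a simple path outside $S$ from $v_{k^2+k+1}$ to $v_{k^2-1}$. Together with $S$, it forms a simple cycle longer than $k$.

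Conversely, let $C$ be a shortest simple cycle longer than $k$, and suppose $|C|>m$. Write $d(u,v)$ for the forward distance along $C$. Consider a simple path of length $\ell<k$ between distinct vertices $u,v$ of $C$, with its interior outside $C$. With the segment of $C$ from $v$ to $u$, it forms a simple cycle of length $\ell+d(v,u)$. This length is at most $k$ or at least $|C|$. So either $d(v,u)<k$ or $d(u,v)\le\ell<k$.

Split a simple cycle of length at most $k$ at its visits to $C$. It follows that any two of its vertices on $C$ are at distance less than $k^2$ along $C$, in one of the two directions.

Now choose $v_0\cdots v_m$ on $C$. Every vertex on the remaining segment, from $v_m$ to $v_0$, has distance at least $k^2$ from $S$ in both directions. Each edge of that segment lies on a short cycle, which therefore avoids $S$. This is case 2. ∎

*Proof of Lemma 9.* Step (L1) preserves the property of being an estimate, since no fact in the lowered slot attained its old value. So does (L2): each admissible fact of the trap has its successor in the trap, and its value drops by Lemma 6. The number of steps is linear in the number of slots, and each takes polynomial time by Lemma 8.

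Let $\mathbf r$ be a safe repair with $\mathrm{val}_{\mathbf r}\preceq x$. If $\mathrm{val}_{\mathbf r}(s)=x(s)$ at a nonempty slot, then the selected fact is admissible.

We claim that this equality never holds in a trap. If it did, the selected fact would be bound. By Lemma 6, equality would also hold at its successor. Continuing in this way gives a simple cycle of the trap inside $\mathbf r$. Its ring is unsafe at $x$, and hence at the smaller values $\mathrm{val}_{\mathbf r}$. This contradicts Lemma 4(2).

Consequently both steps preserve $\mathrm{val}_{\mathbf r}\preceq x$. At termination, any trap, and any nonempty slot without an admissible fact, would include a slot with $x^*(s)=0$. There $\mathrm{val}_{\mathbf r}(s)=x^*(s)$ is forced, a contradiction.

Conversely, if the stated conditions hold, apply Lemma 7 to all nonempty slots. The resulting repair has valuation $x^*$ and no bad closed walk. It is safe by Lemma 4. ∎

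## E Proofs of Section 9

*Proof of Lemma 10.* **Lower bound on $X$.** Apply Lemma 7 at $x^*$ to the nonempty slots with values $\succ0$. Its hypotheses hold because neither lowering step applies. Put $Y(h,s)=x^*(s)$ if $h$ consists of selected facts, and $Y(h,s)=0$ otherwise.

Whenever $Y(h,s)\succ0$, some production evaluates to at least $Y(h,s)$. For an empty slot this is the constant $\top$. For an ordinary variable, use the selected fact. For a lasso variable, the closed walk is not bad, so the gadget can safely select its head and its whole cycle. Thus $Y\preceq X$ by the Knaster–Tarski theorem.

**Upper bound on $X$.** Fix an optimal production for each variable. For each lasso variable, also fix an optimal safe repair of its gadget, with the inputs given by $X$.

Form a graph whose *nodes* are the variables and, for each lasso variable, the cycle positions of its gadget. The lasso variable itself represents the head. Each node has a slot of $\mathbf{db}$ and a value, taken from $X$ or from the fixed repair. A node with a nonempty slot and a value $\succ0$ has a fact of that slot and one child per pointer. Its value is the shape of this fact applied to the values of its children.

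We show that, throughout the lowering procedure, the value of each node is at most the $x$-value of its slot. This holds initially. Step (L1) cannot violate it, because a node whose value equals $x(s)\succ0$ provides an admissible fact in $s$.

Suppose that (L2), applied to a trap $W$, is the first step to violate it. Call a node *exposed* if its slot $s$ is in $W$ and its value is $x(s)$, taken just before this step. The fact of an exposed node is admissible and therefore bound. By Lemma 6, its child at the successor pointer is exposed too. We obtain an infinite sequence of exposed nodes that follows edges of $W$.

This sequence cannot follow a complete lap of cycle pointers inside one lasso gadget. If it did, that cycle would be a simple cycle of $W$, hence bad. The sequence would also stay on it forever, so the fixed repair would select all cycle facts. Since that repair is safe and its side values are at most those of $x$, the ring at $x$ would be safe, a contradiction.

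Nor can the sequence eventually consist only of ordinary variables. The first repetition of a slot closes a simple cycle of $W$. This cycle has length at most $k$, so it is recorded in the history and gives a lasso variable.

The sequence therefore enters some lasso gadget at its head and leaves during the first lap. At that point the history consists only of steps of the sequence, and this remains true until the next lasso variable. The cycle of that next variable is thus made of edges of $W$. Its cycle pointers are successor pointers, so the sequence follows a complete lap, which we have excluded.

Hence $X(h,s)\preceq x^*(s)$ for all variables. ∎

*Proof of Lemma 11.* Call a rule *reduced* if every argument that is not a premise has $\gamma_j=0$. A *derivation* is a finite or infinite tree whose nodes are labelled by a variable and a state. Each node uses a production of its variable and a reduced rule for that gate, whose conclusion is its state. Its children are the premises, labelled by their argument variables and states.

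We claim that, for $\theta\succ0$,
$$X(u)\succeq\theta\iff (u,(\gamma,\theta))\text{ has a derivation for some }\gamma.$$

Given a derivation, assign to each variable the largest $\gamma$ with which it occurs, or $0$ if it does not occur. This assignment is a post-fixed point of the system, so it lies below $X$. This proves one direction.

For the other, unfold optimal productions from $u$ into a finitely branching tree. For a set $S$ of nodes closed under ancestors, let $v_S$ be the greatest labelling that is $0$ outside $S$ and satisfies the gate equations on $S$. For the whole tree, the root has value at least $X(u)$.

Along a decreasing chain of sets $S$, the labellings $v_S$ decrease, and they stabilize at each node and its children. Their pointwise infimum therefore satisfies the equations for the intersection. By Zorn's lemma, there is a minimal $S$ for which the root has value $\succeq\theta$.

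Assign thresholds from the root downwards as in Definition 8, using the values $v_S$. Suppose a node of $S$ receives threshold $0$. Remove its subtree from $S$, and recompute the values along the finite path to the root. Each ancestor still meets its threshold, contradicting minimality. So every non-root node of $S$ is a premise, while nodes outside $S$ have value $0$. Thus $S$ is a derivation, which proves the claim.

Now process the strong components of the state graph, successors first. Fix a component, and suppose derivability is known for the states below it. Consider a production together with a reduced rule whose conclusion is in the component and whose premises outside it are derivable. By linearity, at most one premise remains. If none remains, mark the conclusion's variable–state pair as terminal. Otherwise draw an edge from that pair to the remaining premise.

A pair is derivable exactly when it reaches a terminal pair or a cycle. This is expressible in linear stratified Datalog. If the state graph is acyclic, no edges are drawn, and each of the finitely many stages is first-order. Lemma 10 completes the proof. ∎

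*Proof of Lemma 12.* **Implementing systems.** Consider an acyclic system whose productions use gates of gadgets, with variables or constants as arguments. Take a private copy of the gadget for each production, and remove its head block. For a variable $u$, let $H_u$ collect the tuples of non-key entries in the removed head blocks of its productions.

At each constant input, graft a tree of that value. At each input for a variable $u$, insert one fact for every tuple in $H_u$, with the key of that input slot. No gadget references the key of its own head, so these copies behave exactly like heads.

Induction along the system, using Lemma 4, gives two properties.

- In every safe repair, a slot filled from $H_u$ has value at most $X(u)$. Its selected fact is the head of some gadget, whose inputs obey the same bound.
- One safe repair attains all these bounds. Repair every gadget optimally, and let each slot filled from $H_u$ select the head chosen in a best production for $u$.

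**Implementing Boolean gates.** Take a cycle of the state graph through $(\gamma,\theta)$. Compose the gates of its rules, fixing the other arguments to the values in those rules. The resulting unary function maps $\gamma$ to $\gamma$, and maps values below $\theta$ to values below $\theta$.

Interpret $\gamma$ as *true* and every value below $\theta$ as *false*. The unary function is then a wire. Applied to the constants $\gamma$ and $0$, it supplies the Boolean constants. Giving a variable several productions computes disjunction.

If the state graph is not linear, take a rule with two premises in the strong component of its conclusion $(\gamma,\theta)$. Compose it with the rules on paths from both premises back to $(\gamma,\theta)$. On two true inputs, the result is exactly $\gamma$. If one input is false, the corresponding premise falls below its threshold, while the other has at most its prescribed value. The result is then below $\theta$. This implements conjunction.

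Finally, take a test that accepts $\gamma$ and rejects the value immediately below $\theta$. Fill its hole from $H_u$, where $u$ is the output variable. The resulting database has a safe repair exactly when the output is true.

The construction is computable in logspace. With wires and disjunctions it encodes reachability in directed acyclic graphs, which is NL-complete. With conjunctions it encodes the monotone circuit value problem, which is P-complete. Both classes are closed under complement, so the lower bounds hold for $\mathsf{CERTAINTY}(q)$. ∎
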